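# Saving Random Bits: The Coin Complexity of Finding Local Minima

Claude

*Autonomous unpublished manuscript*

## Abstract

A gradient method that escapes saddle points in a nearly dimension-free number of steps must be randomized. We ask how many random bits it needs, and answer the question up to a logarithmic factor for methods that tolerate some nonzero oracle error. For accuracies $(\epsilon,\sqrt\epsilon)$ in dimension $d$, we give an algorithm with the near-optimal gradient complexity $\widetilde O(\epsilon^{-7/4})$ that tosses $O(\epsilon^{-3/2}\log(d/\epsilon))$ coins. We then prove that, in high dimension, every algorithm with $\mathrm{poly}(1/\epsilon,\log d)$ queries needs $\Omega(\epsilon^{-3/2}+\log d)$ coins, however small the oracle error is. Earlier results imply only $\Omega(\log d)$. For exact oracles, we show that a method with continuous updates needs either $\Omega(\epsilon^{-3/2})$ coins or exponentially many iterations, even with full Hessians.

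## 1 Introduction

The problem studied in this paper is

$$\min_{x\in\mathbb R^d} f(x),\tag{1.1}$$

where $f$ is possibly nonconvex, has an $L$-Lipschitz gradient and a $\rho$-Lipschitz Hessian, and satisfies $f(0)-\inf f\le\Delta$. We look for an $(\epsilon,\epsilon_H)$-second-order stationary point (SOSP), meaning a point with

$$\|\nabla f(x)\|\le\epsilon\quad\text{and}\quad\lambda_{\min}(\nabla^2f(x))\ge-\epsilon_H.\tag{1.2}$$

The usual choice is $\epsilon_H=\sqrt{\rho\epsilon}$.

A small gradient can be reached deterministically at a cost independent of $d$. Meeting the curvature condition deterministically takes $\Omega(d)$ gradients or Hessian-vector products (see Dragomir et al., 2026). Fast methods therefore draw a fresh $d$-dimensional random vector whenever they suspect a saddle point (Jin et al., 2017, 2018; Carmon et al., 2018), and may consume about $d\epsilon^{-3/2}$ random numbers. In the other direction, running an algorithm on all of its seeds shows only that $\Omega(\log d)$ bits are necessary. This leaves a basic question open: can one short seed be reused at every saddle point, or does each saddle point use up new randomness?

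We show that each saddle point uses up new randomness. Our starting point is the idea of Yu, Zou and Gu (2017). They divide the domain into a large and a small gradient region, and show that one negative curvature step leaves the latter. The number of curvature computations is then the number $N_\epsilon$ of entries into that region. They use this count to save time, but it also controls randomness, because the large gradient region needs none.

To prove that the count cannot be beaten, we arrange such one-step saddle points in a binary tree. Each escape step needs a sign, the signs select a branch, and the branch can be made to record the seed. The tree can then hide its next direction of negative curvature from exactly the seeds that arrive there.

**Our Contributions** Let $N=\Theta(\rho^2\Delta/\epsilon_H^3)$.

- We give an algorithm with $\widetilde O(\epsilon^{-7/4})$ gradient queries that tosses $O(N_\epsilon\log(dN_\epsilon))$ coins, where $N_\epsilon=O(N)$. It tolerates adversarial gradient errors of inverse polynomial size (Theorem 4.6).

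- With exact values, gradients and Hessians, the number of coins plus the number of comparisons plus the logarithm of the number of iterations must be at least $N$ (Theorem 5.5). In particular, no fixed perturbation sequence makes a continuous update rule run in polynomial time.

- For arbitrary algorithms with fewer than $Q$ queries, any oracle error $\eta>0$ and $d\ge2^{11}N^2Q^2$, there is an instance on which every successful run tosses more than $N/2+\log_2(d/(128NQ^2))$ coins (Theorem 6.3). This is our main result.

Section 2 discusses earlier work and Section 3 fixes the model. Sections 4, 5 and 6 present the three results, and Section 7 states what remains open. Proofs are in the appendices.

**Notation:** $\|\cdot\|$ is the Euclidean or spectral norm, and $a_+=\max\{a,0\}$. The letters $c,C$ denote positive absolute constants, and $\widetilde O$ hides logarithmic factors. For a string $\sigma$ of signs, $|\sigma|$ is its length and $\sigma_{<t}$ is its prefix of length $t-1$.

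## 2 Related Work

### 2.1 Algorithms

Accelerated methods find an $(\epsilon,\sqrt{\rho\epsilon})$-SOSP with $\widetilde O(\epsilon^{-7/4})$ queries (Carmon et al., 2018; Jin et al., 2018). This rate is optimal up to logarithms, even for first-order stationarity (Zhou, 2026; Zhang et al., 2026). Our algorithm follows the scheme of Yu et al. (2017). Its large gradient step is a variant of the damped Newton step of Royer et al. (2020), and its curvature search is the Lanczos method (Kuczyński and Woźniakowski, 1992) with a standard pseudorandom start. Adversarially inexact gradients have been studied by Yin et al. (2019) and Ahn et al. (2022), among others.

### 2.2 Lower Bounds

Carmon et al. (2020) developed chain functions for query lower bounds, and Arjevani et al. (2020) adapted them to second-order stationarity. Our functions descend from theirs. In those chains a coordinate switches off only its successor. A tree needs each coordinate to switch off all later ones, with no growth in the Hessian Lipschitz constant.

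Du et al. (2017) and Zuo (2020) showed that randomly initialized gradient descent can take exponential time. Theorem 5.5 is incomparable with these results: it covers every continuous update rule, but only finitely many initializations.

### 2.3 Randomness and Topology

The closest work on reusing random bits is by Hoza and Klivans (2018). They run an estimator on $k$ adaptively chosen inputs, and show that in their model the extra cost grows linearly with $k$ because the answers leak the seed. Their rounds cannot be revisited. An optimization algorithm can explore several branches and backtrack, and its objective must be one smooth function.

Smale (1987) introduced topological lower bounds on branching, and Theorem 5.5 is a bound of that kind. Chase et al. (2024) applied Borsuk–Ulam arguments to replicable learning. We use the version for trees due to Gromov (2003).

Table 1: Randomness for finding an $(\epsilon,\sqrt{\rho\epsilon})$-SOSP with $\mathrm{poly}(1/\epsilon,\log d)$ queries. Here $L,\rho,\Delta$ are fixed and $d$ is at least a sufficiently large polynomial in $1/\epsilon$.

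| Source | Algorithms | Oracle | Randomness |
|---|---|---|---|
| Carmon et al. (2018); Jin et al. (2018) | specific | exact | $\widetilde O(d\epsilon^{-3/2})$ numbers |
| Yu et al. (2017) | specific | exact | $\widetilde O(dN_\epsilon)$ numbers |
| Theorem 4.6 | specific | exact or inexact | $O(N_\epsilon\log d)$ bits, $N_\epsilon=O(\epsilon^{-3/2})$ |
| Enumeration of seeds | all | exact | $\Omega(\log d)$ bits |
| Theorem 5.5 | continuous | exact | $\Omega(\epsilon^{-3/2})-O(\log\log d)$ bits |
| Theorem 6.3 | all | any error $\eta>0$ | $\Omega(\epsilon^{-3/2}+\log d)$ bits |

## 3 Preliminary Definitions

Throughout, $\epsilon\le\epsilon_H^2/\rho$ and $\epsilon_H\le L$.

**Definition 3.1** (Function Class). $\mathcal F$ is the set of functions on $\mathbb R^d$ with $L$-Lipschitz gradient, $\rho$-Lipschitz Hessian and $f(0)-\inf f\le\Delta$. It carries the topology of locally uniform convergence of values, gradients and Hessians.

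**Definition 3.2** (Oracle). An $\eta$-oracle for $f$ maps each finite sequence of queries $(x^1,\dots,x^q)$ to a number and a vector within distance $\eta$ of $f(x^q)$ and $\nabla f(x^q)$, respectively.

The oracle is deterministic. Its errors may depend on earlier queries, but it does not see the algorithm's coins. The function is fixed before the run starts.

**Definition 3.3** (Algorithm). An algorithm may toss fair coins, query arbitrary points and perform unlimited computation before it outputs a point. It knows all parameters, including $\eta$.

**Definition 3.4** (Limited Branching). An algorithm with exact access to $f$ has $b$ *decisions* and $Q$ *candidates* if two conditions hold.

1. Each run makes at most $b$ binary decisions, which may be coin tosses or comparisons, and produces at most $Q$ points.
2. For each fixed sequence of outcomes, these points are continuous functions of $f$ on an open subset of $\mathcal F$ containing every function on which that sequence can occur.

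Arithmetic operations and evaluations of $f$, $\nabla f$ and $\nabla^2f$ all respect the second condition.

## 4 Finding Local Minima with Few Coins

In this section we assume $\epsilon\le\epsilon_H^2/(16\rho)$. Dividing $\epsilon$ by 16 achieves this at the cost of a constant factor.

### 4.1 Key Idea

**Large gradient region:** The gradient generates a Krylov space. That space contains either a direction of negative curvature or an accurate damped Newton step, so no coins are needed.

**Small gradient region:** We need a starting vector that is not orthogonal to an unknown eigenvector. A logarithmic number of coins provides one. Since a single step leaves the region, we pay once per entry.

### 4.2 Algorithm

Set

$$\mu=\sqrt{\rho\epsilon},\quad k=\Big\lceil C\sqrt{L/\mu}\,\log\Big(2+\frac{dL}{\mu}+\frac{L\Delta}{\epsilon^2}\Big)\Big\rceil,\quad \zeta=\frac{\mu}{100\sqrt d},\quad \eta_0=\frac{\zeta^2}{18k\rho}.$$

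We assume $0<\eta\le\eta_0$, which gives $\eta\le\epsilon/100$. An exact oracle is also an $\eta_0$-oracle.

**Lemma 4.1.** Given $x$ and $v\ne0$, a deterministic procedure Krylov$(x,v)$ makes at most $k+1$ queries and returns the space $\mathcal K=\mathrm{span}\{v,\dots,\widetilde H^{k-1}v\}$ and the action of $\widetilde H$ on it. Here $\widetilde H$ is some symmetric matrix with $\|\widetilde H-\nabla^2f(x)\|\le\zeta$.

We write $T$ for the compression of $\widetilde H$ to $\mathcal K$.

**Lemma 4.2.** For $\delta'\le1/2$, one can use $O(\log(d/\delta'))$ coins to generate $O(\log(1/\delta'))$ vectors $\xi\in\{\pm1\}^d$ with the following property. For each fixed unit vector $u$, with probability at least $1-\delta'$, one of them satisfies $|\langle u,\xi\rangle|\ge1/2$.

For a unit vector $v$, let One-Step$(x,v,\gamma)=x\pm\frac{\gamma}{2\rho}v$. The sign is chosen so that the step has nonpositive inner product with the reported gradient at $x$.

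**Algorithm 1** Few-Coins$(\delta)$

Start with $x=0$ and $i=0$, and repeat the following.

1. Query $x$, and let $g$ be the reported gradient.
2. If $\|g\|>3\epsilon/4$, run Krylov$(x,g)$.
   - If $\lambda_{\min}(T)\le-\mu$, with unit eigenvector $v$, set $x\leftarrow$ One-Step$(x,v,\mu)$.
   - Otherwise let $s\in\mathcal K$ minimize $\|(\widetilde H+2\mu I)s+g\|$. Set $x\leftarrow x+\min\{1,r/\|s\|\}\,s$, where $r=\mu/(4\rho)$.
3. If $\|g\|\le3\epsilon/4$, increase $i$ by one and draw the vectors of Lemma 4.2 with $\delta'=\delta/(2i^2)$. Run Krylov$(x,\xi)$ for each of them.
   - If some run has $\lambda_{\min}(T)\le-3\epsilon_H/4$, with unit eigenvector $v$, set $x\leftarrow$ One-Step$(x,v,\epsilon_H)$.
   - Otherwise return $x$.

### 4.3 Runtime Analysis

The first lemma is the one-step escape lemma of Yu et al. (2017), with room for oracle error.

**Lemma 4.3.** Suppose $v^\top\nabla^2f(x)v\le-\gamma/2$ and $\eta\le\gamma^2/(24\rho)$. Then $x'=$ One-Step$(x,v,\gamma)$ satisfies

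$$f(x')\le f(x)-\frac{\gamma^3}{48\rho^2},\qquad\|\nabla f(x')\|\ge\frac{\gamma^2}{8\rho}-\|\nabla f(x)\|.$$

**Lemma 4.4.** If $f(x)\le f(0)$, then Step 2 does one of the following:

- it decreases $f$ by at least $\epsilon^{3/2}/(48\sqrt\rho)$;
- it reaches a point with gradient norm at most $0.6\epsilon$, and increases $f$ by at most $10^{-4}\epsilon^{3/2}/\sqrt\rho$.

**Lemma 4.5.** If $\lambda_{\min}(\nabla^2f(x))<-\epsilon_H$, then Step 3 returns $x$ with probability at most $\delta'$.

**Theorem 4.6.** For every $f\in\mathcal F$ and every $\eta_0$-oracle, Algorithm 1 returns an SOSP with probability at least $1-\delta$. It uses

$$\widetilde O\Big(\frac{\Delta L^{1/2}\rho^{1/4}}{\epsilon^{7/4}}+\frac{L^{1/2}}{(\rho\epsilon)^{1/4}}\Big)\ \text{queries and}\quad O\Big(N_\epsilon\log\frac{2dN_\epsilon}{\delta}\Big)\ \text{coins}.$$

Here $N_\epsilon\le1+50\rho^2\Delta/\epsilon_H^3$ is the number of entries into the region $\|g\|\le3\epsilon/4$, counting a start inside it as an entry.

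## 5 Lower Bound for Exact Oracles and Limited Branching

Both lower bounds use the following assumption. The absolute constants $c_*,C_*$ are fixed in Appendix B.2.

**Assumption 5.1.** $N:=\lfloor c_*\rho^2\Delta/\epsilon_H^3\rfloor\ge1$ and $L\ge C_*\epsilon_HN^{1/5}$.

For fixed $L,\rho,\Delta$, this holds for all sufficiently small $\epsilon_H$.

### 5.1 Construction

We begin with a chain of $n\le N$ saddle points. For $y\in\mathbb R^n$ and $s<t$, put

$$w_r=r^{2/5},\qquad e_{t,s}=\Big(1-\frac{|y_s|}{w_{t-s}}\Big)_+,\qquad E_t=\sum_{s<t}e_{t,s}^4,\qquad G_t=(1-2E_t)_+^4,$$

and define

$$F(y)=-\sum_{t=1}^nG_t\,\Phi(y_t),\qquad\Phi(a)=2-e^{-a^2/2}.$$

The gate $G_t$ opens only when all earlier coordinates are large, and older coordinates must be larger. An exponent above $1/3$ in $w_r$ keeps the third derivative bounded. An exponent below $1/2$ keeps the gradient large while the gates open.

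**Lemma 5.2.** The function $F$ has the following properties.

1. It is $C^3$, even in each coordinate, and takes values in $[-2n,0]$. Where $|y_s|\le0.1$, it does not depend on $y_{s+1},\dots,y_n$.
2. $\|\nabla^2F\|\le Cn^{1/5}$ and $\|\nabla^3F\|\le C$.
3. If $\|\nabla F(y)\|\le1/6000$ and $\nabla^2F(y)\succeq-\frac12I$, then $|y_t|\ge1$ for all $t$.

We now turn the chain into a tree. Take disjoint coordinate blocks $x_1,\dots,x_n$ of $x$, with dimensions $d_t\ge2$. A parameter $\theta=(u_\sigma)$ assigns a unit vector $u_\sigma\in\mathbb R^{d_{|\sigma|+1}}$ to each sign string with $|\sigma|<n$. Let $\Theta$ be this product of spheres.

With $\lambda=C_*\epsilon_H/\rho$, define recursively

$$y_t=\langle u_{\sigma_{<t}},x_t\rangle/\lambda,\qquad\sigma_t=\mathrm{sign}(y_t),$$

with $\mathrm{sign}(0)=+$. Write $y(x,\theta)$ for the result, and set

$$f_\theta(x)=\frac{\rho\lambda^3}{C_0}\Big[\kappa\Big(\frac{x}{\lambda R}\Big)F(y(x,\theta))+\sqrt{R^2+\|x\|^2/\lambda^2}\Big].$$

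Here $\kappa$ is a smooth cutoff with values in $[0,1]$, equal to 1 on the unit ball and 0 outside the ball of radius 2. The constant $C_0$ is absolute and $R$ is sufficiently large. We use the same formula when some $u_\sigma$ have norm less than one.

**Lemma 5.3.** Under Assumption 5.1, the following hold.

1. For $\theta\in\Theta$, we have $f_\theta\in\mathcal F$, and every SOSP of $f_\theta$ has $|y_t|\ge1$ for all $t$.
2. The value, gradient and Hessian of $f_\theta$ are continuous in $\theta$, uniformly in $x$, on the set where all $\|u_\sigma\|\le1$.
3. Suppose that $|y_s|<0.1$ for some $s\le t$, or that $y_{t+1}=0$. Then setting $u_\sigma=0$ for all $|\sigma|\ge t$ changes neither $f_\theta(x)$ nor $\nabla f_\theta(x)$.

Let $\Gamma$ be the automorphism group of the rooted binary tree of depth $n$. Each $g\in\Gamma$ determines signs $\varepsilon_g(\sigma)$: it sends the child $a$ of $\sigma$ to the child $\varepsilon_g(\sigma)a$ of $g\sigma$. The group acts on parameters by

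$$(g\theta)_{g\sigma}=\varepsilon_g(\sigma)u_\sigma.$$

This only renames the branches, so $f_{g\theta}=f_\theta$.

**Lemma 5.4** (after Gromov, 2003). Suppose the continuous maps $\Psi_\sigma:\Theta\to\mathbb R^{d_{|\sigma|+1}-1}$, for $|\sigma|<n$, satisfy $\Psi_{g\sigma}(g\theta)=\varepsilon_g(\sigma)\Psi_\sigma(\theta)$. Then they have a common zero.

For $|\sigma|\le n$, we measure whether $x$ has reached the node $\sigma$ by

$$\chi_\sigma(x,\theta)=\prod_{t\le|\sigma|}\min\big\{1,\ 10\,(\sigma_t\langle u_{\sigma_{<t}},x_t\rangle/\lambda)_+\big\}.$$

These functions are continuous and satisfy

$$\chi_\emptyset=1,\qquad\chi_{\sigma+}+\chi_{\sigma-}\le\chi_\sigma,\qquad\chi_{g\sigma}(x,g\theta)=\chi_\sigma(x,\theta).\tag{5.1}$$

### 5.2 Complexity Analysis

**Theorem 5.5.** Suppose Assumption 5.1 holds and $d\ge2N$. If an algorithm has $b$ decisions and $Q$ candidates with $b+\log_2Q<N$, then there is an $f\in\mathcal F$ on which no candidate of any run is an SOSP.

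**Remark 5.6.** Gradient descent, momentum methods and Adam with fixed schedules make no comparisons. Suppose their initial point and all of their perturbations are generated from a $b$-bit seed. Then on some function, none of their first $2^{N-b}-1$ iterates is an SOSP. This includes cyclic, sinusoidal and quasi-Monte Carlo perturbations.

## 6 Lower Bound for Arbitrary Algorithms

An algorithm that compares freely can try to select the same branch on every seed. An arbitrarily small oracle error can split the seeds between two branches. However, errors that vary too freely would supply the algorithm with new randomness. Our oracle therefore rounds $\theta$ only a few times per run, and only when few seeds remain consistent with the queries.

### 6.1 Construction

Fix an algorithm, an integer $Q\ge1$, an accuracy $\eta>0$ and $d\ge2^{11}N^2Q^2$. Let $K$ be the least power of two with $K\ge8Q$, and set

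$$\ell=2\log_2K,\quad J=\Big\lfloor\frac{N-1}{\ell}\Big\rfloor,\quad n=J\ell+1,\quad m=\Big\lfloor\frac d{2N}\Big\rfloor,$$

$$b=\Big\lfloor\frac N2+\log_2\frac{d}{128NQ^2}\Big\rfloor,\qquad\nu_j=\frac{2Q}{m}\,2^bK^{-j}\quad(0\le j\le J).$$

The blocks $j\ell+1$, for $0\le j\le J$, have dimension $m+J+2$. All other blocks have dimension $J+2$. In total they use at most $Nm+N(N+1)\le d$ coordinates. From $m\ge d/(4N)$, $K<16Q$ and $K^J\ge2^{N/2}/K$, we get

$$m\ge(J+2)K^2,\qquad\nu_J\le1.\tag{6.1}$$

**Seeds.** Supply the coins from a $b$-bit seed, and treat the output as one more query. Stop a run if it asks for an extra coin or has made $Q$ queries. Pad shorter runs with queries at 0. Each seed now defines a deterministic strategy with exactly $Q$ queries.

**Labels.** Let $\theta^{[j]}$ be $\theta$ with $u_\sigma$ set to zero for $|\sigma|\ge j\ell$. For $j\ge1$, the number $D_j$ of remaining coordinates satisfies

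$$D_j\le2mK^{2(j-1)}+(J+2)K^{2j}\le3mK^{2(j-1)}.\tag{6.2}$$

By Lemma 5.3, there is an $r_0>0$ such that parameters within distance $2r_0$ give values and gradients within $\eta$ everywhere. Let $\mathcal Z_j$ be a finite $r_0$-net of rational points in $\{\theta^{[j]}:\theta\in\Theta\}$. It exists because rational points are dense in spheres. We call its elements *labels*. The set $\mathcal Z_0$ has one element.

**Histories.** A history is a sequence $h=(x^1,z^1,\dots,z^{q-1},x^q)$ with $q\le Q$. It records that the query $x^i$ was answered with the value and gradient of $f_{z^i}$. Let $x(h)=x^q$, and let $S(h)$ be the set of seeds that make these queries when given these answers. We require $S(h)\ne\emptyset$.

The *stage* of $h$ is the least $j$ with $|S(h)|\ge\nu_j$. It exists by (6.1) and never decreases along a run. Call $h$ *fresh* if $q=1$ or if its stage exceeds that of its predecessor.

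We admit only histories built by the following rule. After a fresh history of stage $j$, the next label is any element of $\mathcal Z_j$. After any other history, the previous label is repeated. The resulting set of histories is finite and does not depend on $\theta$.

### 6.2 Complexity Analysis

The first lemma spreads the choice of labels continuously over $\Theta$, with little ambiguity in total.

**Lemma 6.1.** For each fresh history $h$ of stage $j$ and each $z\in\mathcal Z_j$, there is a continuous $\Gamma$-invariant function $\phi_{h,z}:\Theta\to[0,1]$ such that the following hold at every $\theta$.

1. Each $h$ has a label with $\phi_{h,z}(\theta)=1$. For such a label, the values and gradients of $f_z$ and $f_{\theta^{[j]}}$ are within $\eta$ everywhere.
2. Let $k_h$ be the number of labels with $\phi_{h,z}(\theta)>0$. For $j\ge1$, the sum of $k_h-1$ over all fresh histories of stage $j$ is at most $D_j$.

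Let $W(h,\theta)$ be the product of the weights $\phi$ of the labels chosen after the fresh proper prefixes of $h$.

**Lemma 6.2.** For every $\theta$ and $j$, at most $\frac m2\,2^{j\ell}$ histories of stage $j$ have $W(h,\theta)>0$.

If these histories are spread evenly over the $2^{j\ell}$ nodes at depth $j\ell$, each node can hide its vector from its share. Lemma 5.4 achieves the spreading and the hiding at once.

**Theorem 6.3.** Suppose Assumption 5.1 holds and $d\ge2^{11}N^2Q^2$. For every algorithm and every $\eta>0$, there are an $f\in\mathcal F$ and an $\eta$-oracle for $f$ with the following property. Every run that outputs an SOSP after fewer than $Q$ queries tosses more than

$$\frac N2+\log_2\frac{d}{128NQ^2}$$

coins.

**Remark 6.4.** Fix $L,\rho,\Delta$, and take $\epsilon_H=\sqrt{\rho\epsilon}$. Consider any query budget $\mathrm{poly}(1/\epsilon,\log d)$ at least that of Theorem 4.6. When $d$ exceeds a suitable polynomial in $1/\epsilon$, the required number of coins lies between $\Omega(\epsilon^{-3/2}+\log d)$ and $O(\epsilon^{-3/2}\log d)$, for every $0<\eta\le\eta_0$. The lower bound applies to every successful run, so it holds for any positive success probability.

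**Remark 6.5.** Two gradient queries of accuracy $\eta^2/(9\rho)$ give an $\eta$-accurate product of the Hessian with a unit vector. Theorem 6.3 therefore also covers inexact Hessian-vector products, with each one counted as two queries.

**Remark 6.6.** The hard function depends on the algorithm and has exponentially many parameters. The theorem says nothing against cryptographic generators on efficiently computable objectives.

## 7 Conclusions and Future Work

The number of saddle points met by a one-step escape method, at worst of order $\rho^2\Delta/\epsilon_H^3$, also measures the randomness needed to find a local minimum in high dimension. Two gaps remain. Our upper and lower bounds differ by a logarithmic factor. We also do not settle the case of exact oracles combined with unlimited comparisons, because Theorem 6.3 uses errors that depend on earlier queries.

## A Proofs for Section 4

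### A.1 Proof of Lemma 4.1

*Proof.* Let $H=\nabla^2f(x)$, $q_1=v/\|v\|$ and $h=\sqrt{\eta/\rho}$. Let $p_i$ be the difference of the reported gradients at $x+hq_i$ and $x$, divided by $h$. Then

$$\|p_i-Hq_i\|\le\rho h/2+2\eta/h\le3\sqrt{\rho\eta}.$$

Let $q_{i+1}$ be the normalized component of $p_i$ orthogonal to $q_1,\dots,q_i$. Stop if this component vanishes or if $i=k$.

Complete these vectors to an orthonormal basis. In that basis, define a symmetric matrix $E$ by $E_{li}=E_{il}=\langle q_l,p_i-Hq_i\rangle$ for each processed $i$ and all $l\ge i$, with zeros elsewhere. Then $\|E\|\le\|E\|_F\le3\sqrt{2k\rho\eta}\le\zeta$.

Put $\widetilde H=H+E$. The entry $\langle q_l,\widetilde Hq_i\rangle$ equals $\langle q_l,p_i\rangle$ for $l\ge i$ and $\langle q_i,p_l\rangle$ for $l<i$. So $\widetilde Hq_i$ is known. Its component orthogonal to $q_1,\dots,q_i$ is that of $p_i$, so the processed vectors span the Krylov space of $\widetilde H$. □

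### A.2 Proof of Lemma 4.2

*Proof.* A vector of four-wise independent uniform signs has a seed of $O(\log 2d)$ bits (Alon et al., 1986). The variable $Z=\langle u,\xi\rangle^2$ has $\mathbb EZ=1$ and $\mathbb EZ^2\le3$. The Paley–Zygmund inequality gives $\Pr[Z\ge1/4]\ge3/16$.

A walk of length $t$ on a constant-degree expander over the seeds uses $O(t)$ further bits, and misses a set of density $3/16$ with probability $e^{-\Omega(t)}$ (Ajtai et al., 1987). □

### A.3 Proof of Lemma 4.3

*Proof.* Let $a=\gamma/(2\rho)$. Taylor's theorem gives

$$f(x')-f(x)\le\eta a-\frac{\gamma a^2}{4}+\frac{\rho a^3}{6}\le\frac{(1-3+1)\gamma^3}{48\rho^2}.$$

It also gives $\|\nabla f(x')-\nabla f(x)\|\ge\gamma a/2-\rho a^2/2=\gamma^2/(8\rho)$. □

### A.4 Proof of Lemma 4.4

*Proof.* If $\lambda_{\min}(T)\le-\mu$, apply Lemma 4.3 with $\gamma=\mu$.

Otherwise $T+2\mu I$ has spectrum in $[\mu,4L]$. A scaled Chebyshev polynomial $p$ of degree $k-1$ has $p(0)=1$ and $|p|\le2e^{-c(k-1)\sqrt{\mu/L}}$ on this interval. Since $T^ig=\widetilde H^ig$ for $i\le k-1$, the vector $p(T+2\mu I)g$ is the residual of some element of $\mathcal K$. Moreover $\|g\|\le\sqrt{2L\Delta}+\eta$. Hence $e=(\widetilde H+2\mu I)s+g$ has norm at most $\epsilon/100$.

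Write the step as $v=\alpha s$ with $0<\alpha\le1$. Then

$$\langle g,v\rangle+\tfrac12v^\top\widetilde Hv=\langle e,v\rangle-(\alpha^{-1}-\tfrac12)\,v^\top(\widetilde H+2\mu I)v-\mu\|v\|^2\le\|e\|\|v\|-\tfrac32\mu\|v\|^2.$$

Adding the errors $\eta\|v\|+\zeta\|v\|^2/2+\rho\|v\|^3/6$ gives

$$f(x+v)-f(x)\le\frac{\epsilon}{50}\|v\|-\mu\|v\|^2.$$

If $\|v\|=r$, the right side is at most $-\epsilon^{3/2}/(20\sqrt\rho)$, because $\mu r=\epsilon/4$. Otherwise $v=s$, the right side is at most $10^{-4}\epsilon^2/\mu$, and

$$\|\nabla f(x+s)\|\le\|e\|+2\mu r+\eta+\zeta r+\rho r^2/2\le0.6\epsilon.\qquad\square$$

### A.5 Proof of Lemma 4.5

*Proof.* Let $u$ be a unit eigenvector of $\nabla^2f(x)$ with eigenvalue $\lambda'<-\epsilon_H$. It is determined before the new coins are tossed. So with probability at least $1-\delta'$, some $\xi$ has $|\langle u,\xi\rangle|\ge1/2$.

Consider the matrix $\widetilde H$ of that run. Let $P$ project onto its eigenspaces with eigenvalue at most $-7\epsilon_H/8$. From $\|(\widetilde H-\lambda'I)u\|\le\zeta$ we get $\|(I-P)u\|\le8\zeta/\epsilon_H\le1/(4\sqrt d)$. Therefore $\|P\xi\|\ge1/4$.

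A Chebyshev polynomial $p$ of degree $k-1$ has $|p|\le1$ on $[-3\epsilon_H/4,2L]$, and $|p|\ge M:=\frac12e^{c(k-1)\sqrt{\epsilon_H/L}}$ on $(-\infty,-7\epsilon_H/8]$. The vector $v=p(\widetilde H)\xi\in\mathcal K$ satisfies

$$v^\top\big(\widetilde H+\tfrac34\epsilon_HI\big)v\le3Ld-\epsilon_HM^2/128<0.$$

So Step 3 does not return $x$. □

### A.6 Proof of Theorem 4.6

*Proof.* A returned point has gradient norm at most $3\epsilon/4+\eta\le\epsilon$. By Lemma 4.5, it violates the curvature condition with probability at most $\sum_i\delta/(2i^2)\le\delta$.

When Step 3 moves, Lemma 4.3 applies with $\gamma=\epsilon_H$. The new gradient has norm at least $2\epsilon-\epsilon=\epsilon$, so Step 2 comes next. Thus Step 3 runs exactly $N_\epsilon$ times.

The second outcome in Lemma 4.4 is always followed by Step 3. Unless the algorithm stops, the two steps together decrease $f$ by at least $\epsilon_H^3/(50\rho^2)$. By induction, $f(x)\le f(0)$ at every execution of Step 2.

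It follows that $N_\epsilon\le1+50\rho^2\Delta/\epsilon_H^3$ and that there are $O(1+\Delta\sqrt\rho\,\epsilon^{-3/2})$ iterations. Lemmas 4.1 and 4.2 give the two costs. □

## B Proofs for Section 5

### B.1 Proof of Lemma 5.2

*Proof.* **Part 1.** If $|y_s|\le0.1$, then $E_t\ge0.9^4>1/2$ for all $t>s$. All of these gates therefore vanish in a neighborhood of $y$. This removes both the dependence on later coordinates and the kink of $|y_s|$. The function $a_+^4$ is $C^3$, and the remaining claims are immediate.

**Part 2.** Fix a unit vector $v$, and put $\beta_t^2=\sum_{s<t}v_s^2/w_{t-s}^2$. Where $E_t\le1/2$, the first three derivatives of $E_t$ along $v$ are bounded by $4\beta_t$, $12\beta_t^2$ and $24\beta_t^3$. Hence, for $i\le3$, the $i$-th derivative of $G_t\Phi(y_t)$ along $v$ is bounded by $C(\beta_t+|v_t|)^i$.

Jensen's inequality gives $\beta_t^3\le\sum_{s<t}v_s^2/w_{t-s}^3$. Therefore

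$$\sum_t\beta_t^2\le\sum_{r\le n}r^{-4/5}\le5n^{1/5},\qquad\sum_t\beta_t^3\le\sum_{r\ge1}r^{-6/5}\le6.$$

The norm of a symmetric tensor is attained on the diagonal, so both bounds follow.

**Part 3.** Each term of $F$ is nonincreasing in each $|y_s|$. Hence

$$|\partial_sF|=G_s\Phi'(|y_s|)+\sum_{t>s}8(1-2E_t)_+^3\,\Phi(y_t)\,\frac{4e_{t,s}^3}{w_{t-s}}.\tag{B.1}$$

We first show that $E_t\le1/256$ implies $|y_t|\ge1$. In this case $G_t\ge0.96$. If $|y_t|\le0.1$, then $\partial_t^2F=-G_t\Phi''(y_t)<-1/2$. If $0.1<|y_t|<1$, then (B.1) gives $|\partial_tF|>0.09$. Both contradict the hypotheses.

It remains to show that $E_t\le1/256$ for all $t$. We have $E_1=0$. Suppose $t_*$ is the first index at which the bound fails. For $s<t_*$ we then have $|y_s|\ge1$, so $e_{s+1,s}=0$. For $r=t-s\ge2$,

$$0\le e_{t,s}-e_{t-1,s}\le1-\frac{w_{r-1}}{w_r}\le\frac{0.4}{r-1}\le\frac1r.\tag{B.2}$$

Minkowski's inequality gives

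$$E_{t_*}^{1/4}\le\frac14+0.4\Big(\sum_{r\ge1}r^{-4}\Big)^{1/4}<0.7.$$

So $E_t<1/4$ for all $t\le t_*$, and the factor $8(1-2E_t)^3\Phi(y_t)$ in (B.1) is at least 1 for these $t$.

The same bound gives $|y_s|>w_{t_*-s}/4$. Consequently $e_{t,s}>0$ forces $t-s>(t_*-s)/32$, and then $(t-s)^{-3/5}\le8(t_*-s)^{-3/5}$. Telescoping, and using (B.2) and (B.1), we obtain

$$E_{t_*}\le\sum_{s<t\le t_*}\frac{4e_{t,s}^3}{t-s}\le\sum_{s<t_*}8(t_*-s)^{-3/5}\,|\partial_sF|\le8\sqrt6\,\|\nabla F\|<\frac1{256}.$$

This is a contradiction. □

### B.2 Proof of Lemma 5.3

*Proof.* Work first with $\lambda=1$, and let $\widehat f$ be the bracket in the definition of $f_\theta$.

Near any $(x,\theta)$, the signs before the first index with $|y_s|<0.1$ are constant, and $F$ ignores all later coordinates. If there is no such index, all signs are constant. So locally $F(y(x,\theta))=F(Ux)$, where the rows of $U$ are the vectors $u_\sigma$ along one fixed branch. For $\theta\in\Theta$ these rows are orthonormal.

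Part 2 follows, since the dependence on $\theta$ is confined to $\|x\|\le2R$. Part 3 follows from Lemma 5.2(1), because evenness gives $\partial_{t+1}F=0$ at $y_{t+1}=0$.

For part 1, note that $F$ and its first three derivatives are bounded in terms of $n$. As $R\to\infty$, the derivatives of the cutoff tend to zero uniformly. So do the second and third derivatives of $P(x)=\sqrt{R^2+\|x\|^2}$. For an absolute $C_0$ and large $R$, this gives

$$\|\nabla^2\widehat f\|\le C_0n^{1/5},\qquad\|\nabla^3\widehat f\|\le C_0,\qquad\widehat f(0)-\inf\widehat f\le2n.$$

By (B.1), the quantity $\langle y,\nabla F(y)\rangle$ is also bounded in terms of $n$. Hence $\langle\nabla(\widehat f-P),\nabla P\rangle\to0$ uniformly, and

$$\|\nabla\widehat f\|^2=\|\nabla(\widehat f-P)\|^2+\|\nabla P\|^2+o(1).$$

Suppose $\|\nabla\widehat f(x)\|\le10^{-4}$ and $\nabla^2\widehat f(x)\succeq-\frac14I$. For large $R$, the last identity forces $\|x\|<R$ and $\|\nabla F\|\le1/6000$. Also $\nabla^2F\succeq-\frac12I$. Lemma 5.2(3) then gives $|y_t|\ge1$ for all $t$.

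Finally, rescale with $C_*=\max\{4C_0,100\sqrt{C_0}\}$ and $c_*=C_0/(2C_*^3)$. The three bounds above give $f_\theta\in\mathcal F$. Since $\epsilon\le\epsilon_H^2/\rho$, every SOSP of $f_\theta$ rescales to a point of the kind just considered. □

### B.3 Proof of Lemma 5.4

*Proof.* We give Gromov's argument, which allows the dimensions to vary with the depth.

The action of $\Gamma$ on $\Theta$ is free. Indeed, if $g\ne1$ and $\sigma$ is a shortest string with $\varepsilon_g(\sigma)=-1$, then $g\sigma=\sigma$ and $(g\theta)_\sigma=-u_\sigma$. Thus $(\Psi_\sigma)$ is a section of a vector bundle over the closed manifold $\Theta/\Gamma$, whose rank equals the dimension of the base.

Consider the particular section that deletes the last coordinate of each $u_\sigma$. Its zeros in $\Theta$ are transverse, and there are $2^{2^n-1}=|\Gamma|$ of them. They form one orbit. The top Stiefel–Whitney class of the bundle is therefore nonzero, and every continuous section has a zero. □

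### B.4 Proof of Theorem 5.5

*Proof.* Take $n=N$ and all $d_t=2$. The algorithm determines $M\le2^bQ<2^N$ continuous candidate maps $x^i$, each with an open domain.

Let $V_i$ be the set of $\theta$ such that $x^i(f_\theta)$ is defined and has $|y_t|>1/2$ for all $t$. These sets are open and $\Gamma$-invariant. If the theorem were false, they would cover $\Theta$ by Lemma 5.3(1).

Take an invariant partition of unity subordinate to this cover, and divide it by its pointwise maximum. We obtain continuous weights $\omega_i$ supported in $V_i$, with $\max_i\omega_i=1$. Define

$$A_\sigma(\theta)=\sum_i\omega_i(\theta)\,\chi_\sigma(x^i(f_\theta),\theta),\qquad\Psi_\sigma=A_{\sigma+}-A_{\sigma-}.$$

By (5.1), Lemma 5.4 applies. At a common zero, each child has at most half the load of its parent. So $A_\sigma\le M2^{-N}<1$ at every leaf. But some $\omega_i$ equals 1, and its candidate has $\chi_\sigma=1$ at some leaf. This is a contradiction. □

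## C Proofs for Section 6

### C.1 Proof of Lemma 6.1

*Proof.* For $j=0$, take $\phi=1$. Now fix $j\ge1$. For all fresh $h$ of stage $j$ and all $z\in\mathcal Z_j$, choose numbers $a_{h,z}\in(0,r_0^2)$ that are linearly independent over $\mathbb Q$. Define the continuous invariant costs

$$c_{h,z}(\theta)=\min_{g\in\Gamma}\|\theta^{[j]}-gz\|^2+a_{h,z}.$$

We first count exact ties at a fixed $\theta$. For each $h$, select one label $z_h$ of minimum cost. Let $p_z$ be a point of the orbit $\Gamma z$ nearest to $\theta^{[j]}$. All these points are rational and have the same norm. Each further minimizer $z$ for $h$ gives an equation

$$2\langle\theta^{[j]},\,p_z-p_{z_h}\rangle=a_{h,z}-a_{h,z_h}.$$

Suppose there were more than $D_j$ such equations in total. The vectors $p_z-p_{z_h}$ would then satisfy a nontrivial rational linear relation, and so would the right-hand sides. Each $a_{h,z}$ with $z\ne z_h$ appears in at most one equation, so this contradicts independence.

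For some $\tau>0$, the same bound holds at every $\theta$ when we count all labels whose cost is within $\tau$ of the minimum. Otherwise, take counterexamples with $\tau\to0$. Pass to a subsequence along which $\theta$ converges and the sets of labels are constant. The limit has too many exact ties.

Now set

$$\phi_{h,z}=\Big(1-\frac{c_{h,z}-\min_{z'}c_{h,z'}}{\tau}\Big)_+.$$

Part 2 holds by the choice of $\tau$. The labels of weight 1 are the minimizers of the cost. The orbit of such a label is within $\sqrt2\,r_0$ of $\theta^{[j]}$, and $f_{gz}=f_z$. This proves part 1. □

### C.2 Proof of Lemma 6.2

*Proof.* Fix $\theta$, and allow only labels of positive weight. A *$j$-run* is a seed together with an execution on that seed, continued until it first reaches a history that has stage greater than $j$ or has $Q$ queries. Let $M_j$ be the number of $j$-runs. Stage 0 has one label, so $M_0=2^b$.

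Consider a $(j-1)$-run ending at $h$. If $h$ has stage exactly $j$ and fewer than $Q$ queries, then $h$ is fresh and the run extends to $k_h$ different $j$-runs. Otherwise it is already a $j$-run.

At most $|S(h)|<\nu_{j-1}$ of the $(j-1)$-runs end at a given $h$ of stage $j$. Lemma 6.1(2) and (6.2) give

$$M_j\le M_{j-1}+\nu_{j-1}D_j\le M_{j-1}+6Q\,2^bK^{j-1}.$$

Since $1+6Q\le K$, induction yields $M_j\le2^bK^j$.

A history of stage $j$ and positive weight extends to a $j$-run on each of its at least $\nu_j$ seeds. Each $j$-run passes through at most $Q$ histories. The number of such histories is therefore at most

$$QM_j/\nu_j\le mK^{2j}/2=m\,2^{j\ell}/2.\qquad\square$$

### C.3 Proof of Theorem 6.3

*Proof.* **Choice of the function.** For each stage $j$ and node $\sigma$, define the load

$$A_{j,\sigma}(\theta)=\sum_{h\text{ of stage }j}W(h,\theta)\,\chi_\sigma(x(h),\theta).$$

At every node with $|\sigma|<n$, impose the $J+1$ balance equations

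$$A_{j,\sigma+}-A_{j,\sigma-}=0\qquad(0\le j\le J).\tag{C.1}$$

Assign to the histories distinct vectors $v_h=(1,t_h,\dots,t_h^{m-1})\in\mathbb R^m$. Any $m$ of them are linearly independent. At every node with $|\sigma|=j\ell$, for $0\le j\le J$, also impose the $m$ equations

$$\sum_{h\text{ of stage }j}\Big(W(h,\theta)\,\chi_\sigma(x(h),\theta)-\frac12\Big)_+\,\langle u_\sigma,x(h)_{j\ell+1}\rangle\,v_h=0.\tag{C.2}$$

Each node has exactly $d_{|\sigma|+1}-1$ equations, with continuous left-hand sides. By (5.1) and the invariance of $W$, they transform as Lemma 5.4 requires. Fix a common solution $\theta$, and let $f=f_\theta$.

**Hiding.** By (C.1), (5.1) and Lemma 6.2, we have $A_{j,\sigma}\le m/2$ whenever $|\sigma|=j\ell$. So at most $m$ terms of (C.2) have a positive first factor. By linear independence, every term vanishes. In particular, for $h$ of stage $j$ and $|\sigma|=j\ell$,

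$$W(h,\theta)=\chi_\sigma(x(h),\theta)=1\quad\Longrightarrow\quad\langle u_\sigma,x(h)_{j\ell+1}\rangle=0.\tag{C.3}$$

**The oracle.** For every fresh history, fix a label of weight 1, and let the oracle answer with these labels. The sequence of queries then determines the history, so the oracle needs no access to the coins. On sequences that no seed produces, let it answer exactly.

Every history $h$ produced by a seed has $W(h,\theta)=1$. Let $j$ be its stage, and let $y=y(x(h),\theta)$. There are two cases.

- Some $s\le j\ell$ has $|y_s|<0.1$.
- No such $s$ exists. Then $\chi_\sigma(x(h),\theta)=1$ for the node $\sigma$ formed by the first $j\ell$ signs, and (C.3) gives $y_{j\ell+1}=0$.

In both cases, Lemma 5.3(3) shows that $f_\theta$ and $f_{\theta^{[j]}}$ have the same value and gradient at $x(h)$. By Lemma 6.1(1), the answer is accurate to within $\eta$. So we have defined an $\eta$-oracle for $f$.

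**Conclusion.** In both cases some coordinate of $y$ has absolute value below 1. By Lemma 5.3(1), the point $x(h)$ is not an SOSP. The output of any run with at most $b$ coins and fewer than $Q$ queries is one of these points. Hence every successful run with fewer than $Q$ queries tosses at least $b+1$ coins. □
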